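# On the Exact Convergence Exponent of Cyclic Coordinate Descent under Isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coordinate descent is a standard solver for $\ell_1$ regularized smooth convex problems. Saha and Tewari proved that two variants of it inherit the $O(1/k)$ guarantee of gradient descent, provided an isotonicity assumption holds and the starting point is a super- or subsolution. We determine what remains of their theorem when the starting point is arbitrary. For the variant that takes proximal gradient steps of size $1/L$, the worst error after $k$ sweeps, over all dimensions, is
$$L\|x^{(0)}-x^\star\|^2\;k^{-2\sqrt2/3+o(1)}.$$
We prove both the upper and the lower bound, and find the exponent for every smaller step size. The slow examples have only $O(\log k)$ variables, so an $O(1/k)$ bound in terms of the initial distance needs a constant that is exponential in the dimension. The variant that minimizes exactly along each coordinate has no uniform rate at all, even in three variables.

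## 1 Introduction

Many estimators in machine learning, including the Lasso and sparse logistic regression, are computed by solving
$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\lambda\|x\|_1, \tag{1}$$
where $\lambda\ge0$ and $f$ is convex with an $L$-Lipschitz gradient. A popular approach is to sweep through the coordinates and update one at a time. Since $d$ is often large, the most useful guarantees hold after every sweep and do not depend on $d$.

Saha and Tewari (2010) gave such a guarantee. They considered cyclic coordinate descent (CCD), which takes a proximal gradient step in each coordinate, and cyclic coordinate minimization (CCM), which minimizes exactly. For both they bounded the error after $k$ sweeps by $LR^2/(2k)$, where $R$ is the initial distance to a minimizer. Their proof needs the map $x\mapsto x-\nabla f(x)/L$ to be isotone. It also needs a special starting point, from which all coordinates move in the same direction. They posed the relaxation or removal of these assumptions as an open problem.

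The condition on the starting point looks like the more technical of the two. We show that it determines the exponent. Under isotonicity alone, the worst case error of CCD with step size $\gamma/L$, $0<\gamma\le1$, is $LR^2k^{-\alpha+o(1)}$, where
$$\alpha=\frac{2\sqrt\mu}{1+\mu},\qquad \mu=1-\frac\gamma2. \tag{2}$$
For the standard step size, $\alpha=2\sqrt2/3=0.9428\ldots$ For CCM, the worst case error does not tend to zero.

The loss comes from the use of fresh information, which is usually the advantage of a cyclic method. Coupled coordinates that move together can travel up to $1/\mu$ times as fast as under gradient descent. We build a function that grants this speedup only to coordinates moving away from the minimizer. The iterates then drift outwards while the objective decreases. Our upper bound shows that isotonicity permits nothing worse.

**Related Work.** Without isotonicity, Beck and Tetruashvili (2013) proved an $O(dLR_0^2/k)$ bound for CCD on smooth problems. Sun and Hong (2015) reduced the factor $d$ to $O(\log^2 d)$ for quadratic $f$. Here $R_0$ is the radius of the initial level set, which can be much larger than $R$. Our lower bound shows that replacing $R_0$ by $R$ in the general bound costs a factor exponential in $d$. Kamri et al. (2025) compute bounds in terms of the initial distance numerically, for given numbers of blocks and sweeps. They also prove a lower bound of order $1/k$. Sun and Ye (2021) exhibit a gap of order $d^2$ between cyclic and randomized coordinate descent on quadratics. None of these results gives a rate slower than $1/k$.

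Several of our ingredients are classical. Order comparisons for nonlinear Gauss–Seidel iterations appear in Rheinboldt (1970), and Lemma 4 adapts Saha and Tewari's comparison with gradient descent. A speedup of two for Gauss–Seidel over Jacobi goes back to Young (1954). Barenblatt and Sivashinskii (1969) found that a diffusion with different speeds for rising and falling has an anomalous exponent, and this guided our construction. The failure of contraction for gradient flows in non-Euclidean norms (Ohta, 2023) is a related effect. The expression (2) is the constant of the Kantorovich inequality, and Lemma 6 is a standard energy increment argument.

**Outline.** Section 2 fixes notation and Section 3 recalls the algorithms. Section 4 bounds how fast CCD can move, and constructs a function on which both extreme speeds occur. Section 5 derives the rates, and Section 6 lists what remains open. Two auxiliary proofs are in the Appendix.

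## 2 Preliminaries and Notation

The norm $\|\cdot\|$ is Euclidean. Inequalities between vectors are componentwise. So are the maximum $x\vee y$, the minimum $x\wedge y$, and the operations $|x|$, $x_+=x\vee0$ and $x_-=(-x)_+$. We always assume that $F$ has a minimizer $x^\star$.

Let $\psi(a)=\lambda|a|$, and let $\psi'$ denote its *left* derivative. The shrinkage operator $S_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$ is nondecreasing, and
$$a-S_\lambda(a)\in\partial\psi(S_\lambda(a)). \tag{3}$$

We use two standard facts about a convex $f$ with $L$-Lipschitz gradient (Nesterov, 2004, Section 2.1). First,
$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2. \tag{4}$$
Second, $x\mapsto x-s\nabla f(x)$ is nonexpansive for $0\le s\le1/L$.

## 3 Algorithms

A sweep of CCD leads from $y^{(k)}=y^{(k,0)}$ to $y^{(k+1)}=y^{(k,d)}$. The inner iterate $y^{(k,j)}$ differs from $y^{(k,j-1)}$ only in coordinate $j$, where
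$$y^{(k,j)}_j=S_{\gamma\lambda/L}\Big(y^{(k,j-1)}_j-\frac\gamma L\nabla_jf(y^{(k,j-1)})\Big).$$
Saha and Tewari take $\gamma=1$. We allow $\gamma\in(0,1]$ and define $\mu$ and $\alpha$ by (2). We write $v^{(k)}=y^{(k+1)}-y^{(k)}$.

CCM visits the coordinates in the same order and minimizes $F$ exactly over each one. Its iterates are denoted by $z^{(k)}$.

## 4 Analysis

We begin with the assumptions and the theorem of Saha and Tewari.

**Assumption 1.** The map $x\mapsto x-\nabla f(x)/L$ is isotone, that is, it preserves the order $\le$.

**Assumption 2** (needed only for CCM). The function $f$ is strictly convex in each single coordinate.

A point $x$ is a *supersolution* if $x_j\ge S_\lambda(x_j-\nabla_jf(x))$ for all $j$. It is a *subsolution* if all these inequalities are reversed.

**Theorem 1** (Saha and Tewari, 2010). *Let Assumptions 1 and 2 hold and let $\gamma=1$. If $y^{(0)}=z^{(0)}$ is a super- or subsolution, then for all $k\ge1$,*
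$$F(z^{(k)})\le F(y^{(k)})\le F(x^\star)+\frac{L\|y^{(0)}-x^\star\|^2}{2k}.$$

Assumption 1 is equivalent to the condition
$$x\ge x',\quad x_j=x'_j\quad\Longrightarrow\quad\nabla_jf(x)\le\nabla_jf(x'). \tag{5}$$
It clearly implies (5). For the converse, raise the coordinates other than $j$ first, and then raise coordinate $j$ using the Lipschitz bound.

Condition (5) is preserved by sums and by the reflection $x\mapsto-x$. It holds for $\varphi(ax_i-bx_j)$ whenever $\varphi$ is convex and differentiable and $a,b\ge0$. Integrating (5) shows that $F$ is submodular (see Topkis, 1978):
$$F(x\vee x')+F(x\wedge x')\le F(x)+F(x'). \tag{6}$$

Assumption 1 is in force from now on. In all proofs about CCD we multiply $F$ by $\gamma/L$ and keep the names $f,\lambda,F$. Thus **the step size is $1$ and $\nabla f$ is $\gamma$-Lipschitz**. The map $T(x)=x-\nabla f(x)$ is isotone and nonexpansive, and an update sets $x_j$ to $S_\lambda(T_j(x))$.

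### 4.1 A Single Sweep

**Lemma 2.**

1. *Suppose an update at $x$ moves coordinate $j$ from $a_0$ to $a_1$. Let $q(a)$ be the value of $F$ when $x_j$ is replaced by $a$. Then $q(a_1)\le q(a)-\mu(a_1-a)^2$ for all $a$ between $a_0$ and $a_1$. In particular, $F(y^{(k+1)})\le F(y^{(k)})-\mu\|v^{(k)}\|^2$.*
2. *$F$ has a subgradient at $y^{(k+1)}$ of norm at most $\|v^{(k)}\|$.*

*Proof.* For the first claim we may assume, by reflection, that $a_1>a_0$. By (3), $\xi=a_0-\nabla_jf(x)-a_1$ belongs to $\partial\psi(a_1)$. For almost every $s\in(a_0,a_1)$,
$$q'(s)\le\nabla_jf(x)+\gamma(s-a_0)+\xi=-(1-\gamma)(a_1-a_0)-\gamma(a_1-s).$$
Integrate from $a$ to $a_1$ and use $a_1-a_0\ge a_1-a$.

For the second claim, (3) shows that the numbers $T_j(y^{(k,j-1)})-T_j(y^{(k+1)})$ form a subgradient at $y^{(k+1)}$. Both arguments lie between $\underline y=y^{(k)}\wedge y^{(k+1)}$ and $\overline y=y^{(k)}\vee y^{(k+1)}$. So this subgradient has norm at most $\|T(\overline y)-T(\underline y)\|\le\|v^{(k)}\|$. ∎

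### 4.2 Rising and Falling Coordinates

From an arbitrary start the iterates need not be monotone. We therefore work with two monotone envelopes. The maximum over the past limits how fast coordinates can rise.

**Lemma 3.** *Let $b\ge y^{(k)}$, and put $X^s=b\vee y^{(k)}\vee\dots\vee y^{(s)}$ for $s\ge k$. Then*
$$F(X^{s+1})\le F(X^s)-\mu\|X^{s+1}-X^s\|^2.$$

*Proof.* Pass from $X^s$ to $X^{s+1}$ through the points $X^s\vee y^{(s,j)}$, $j=0,\dots,d$. At step $j$, either nothing changes, or coordinate $j$ rises from $a=X^s_j\ge y^{(s)}_j$ to $a_1=y_j^{(s+1)}$. The other coordinates are at least those of $y^{(s,j-1)}$. By (5) and Lemma 2, the change in $F$ is at most $q(a_1)-q(a)\le-\mu(a_1-a)^2$. ∎

The maximum over the future falls at least as fast as gradient descent.

**Lemma 4.** *Put $Z^s=y^{(s)}\vee\dots\vee y^{(k)}$ for $s\le k$. Then for all $s<k$ and all $j$,*
$$\nabla_jf(Z^s)+\psi'(Z^{s+1}_j)\le Z^s_j-Z^{s+1}_j.$$

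*Proof.* All inner iterates between times $s$ and $k$ are at most $Z^s$. By isotonicity, $Z_j^{s+1}\le a:=S_\lambda(T_j(Z^s))$. Now (3) gives
$$\psi'(Z_j^{s+1})\le\psi'(a)\le T_j(Z^s)-a\le T_j(Z^s)-Z_j^{s+1}.\qquad∎$$

### 4.3 Nearly Straight Blocks

A *block* of length $N$ is a run of iterates $y^{(t)},\dots,y^{(t+N)}$. Its mean velocity $p$, speed $\sigma$ and deviation vector $e$ are defined by
$$p=\frac{y^{(t+N)}-y^{(t)}}N,\qquad \sigma^2=\frac1N\sum_{k=t}^{t+N-1}\|v^{(k)}\|^2,\qquad e_j=\max_{t\le k,l\le t+N}\big|y^{(k)}_j-y^{(l)}_j-(k-l)p_j\big|.$$
Note that $\|p\|\le\sigma$. Fix $\eta\in\{\frac12,\frac14,\frac18,\dots\}$, and call the block *straight* if $\|e\|\le\eta^3N\sigma$. Define the $\sigma$-Lipschitz function
$$\Phi(w)=\sum_j\max\{p_jw_j,\ \mu p_jw_j\}.$$

The next lemma is the main step of the upper bound. Informally, at the end of a straight block $F$ has an approximate subgradient whose $j$th entry lies between $-p_j$ and $-\mu p_j$.

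**Lemma 5.** *Let $N\ge\eta^{-3}$ be a power of two. For all $w\in\mathbb R^d$,*
$$F(y^{(t+N)}+w)\ge F(y^{(t+N)})-\Phi(w)-\zeta\big(\sigma\|w\|+N\sigma^2\big), \tag{7}$$
*where $\zeta=52\sqrt\eta$ if the block is straight and $\zeta=2$ otherwise.*

*Proof.* Some sweep in the block has $\|v^{(k)}\|\le\sigma$, and $\|y^{(t+N)}-y^{(k+1)}\|\le N\sigma$. By Lemma 2, the left side of (7) is at least $F(y^{(t+N)})-\sigma\|w\|-N\sigma^2$. Since $|\Phi(w)|\le\sigma\|w\|$, the value $\zeta=2$ is always valid.

Now let the block be straight and put $K=\eta N$. Then $K\ge\eta^{-2}$ and $\|e\|\le\eta^2K\sigma$. Shift time so that the block ends with $y^{(-K)},\dots,y^{(K)}$, and write $c=y^{(0)}$.

*Step 1: the rising coordinates.* Let $M=y^{(0)}\vee\dots\vee y^{(K)}$, so that $|M-c-Kp_+|\le e$. Let $b$ minimize
$$F(x)+\mu\langle p_+,x\rangle+\frac{\|M-x\|^2}{2K}\qquad\text{over }c\le x\le M,$$
and put $r=M-b\ge0$. By optimality,
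$$b_j>c_j\quad\Longrightarrow\quad\nabla_jf(b)+\psi'(b_j)\le r_j/K-\mu(p_j)_+. \tag{8}$$

To bound $r$, apply Lemma 3 from time $0$, so that $X^0=b$ and $X^K=M$. Fix $j$ with $p_j>0$. We can have $X^s_j\ne X_j^{s-1}$ only if $y_j^{(s)}>M_j-r_j$. Since
$$y_j^{(s)}\le M_j-(K-s)p_j+e_j,$$
this happens for at most $(r_j+e_j+p_j)/p_j$ values of $s$. The increments of $X^s_j$ add up to $r_j$. By Cauchy–Schwarz, their squares add up to at least
$$\frac{p_jr_j^2}{r_j+e_j+p_j}\ge p_j(r_j-e_j-p_j).$$
Hence $F(M)\le F(b)-\mu\langle p_+,r-e-p_+\rangle$. Comparing $b$ with the feasible point $M$ gives
$$\frac{\|r\|^2}{2K}\le F(M)-F(b)+\mu\langle p_+,r\rangle\le\sigma\|e\|+\sigma^2\le2\eta^2K\sigma^2.$$
Thus $\|r\|\le2\eta K\sigma$.

*Step 2: adding the falling coordinates.* Let $Z^s=y^{(s)}\vee\dots\vee y^{(0)}$, and put $\delta^s=Z^s-Z^{s+1}$ for $-K\le s<0$. Then
$$0\le\delta^s\le|v^{(s)}|,\qquad \sum_s\delta^s=Z^{-K}-c\le Kp_-+e.$$
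Put $Y^s=Z^s\vee b$ and
$$(W^s_j,\ \beta^s_j)=\begin{cases}\big(b_j,\ \ r_j/K-\mu(p_j)_+\big)&\text{if }b_j>Z^s_j,\\[2pt] \big(Z_j^{s+1},\ \ \delta_j^s\big)&\text{otherwise.}\end{cases}$$
Then $\nabla_jf(Y^s)+\psi'(W_j^s)\le\beta_j^s$. In the first case this follows from (5) and (8), because $Z^s\ge c$. In the second it follows from (5) and Lemma 4. We also have
$$0\le Y^s-W^s\le\delta^s,\qquad 0\le W^s-c\le K|p|+e,\qquad \big\|K|p|+e\big\|\le2K\sigma.$$

Let $x\le c$, so that $x\le W^s$. Use both inequalities in (4) at $Y^s$, and the convexity of $\psi$ at each $W^s_j$. This gives
$$F(x)\ge F(W^s)-\tfrac12\|v^{(s)}\|^2-\langle\beta^s,W^s-c\rangle-\langle\beta^s,c-x\rangle. \tag{9}$$
We average (9) over the $K$ values of $s$ and bound the four terms in turn.

- Some $s_0\in[-K,-1]$ has $\|v^{(s_0)}\|\le\sigma/\sqrt\eta$. Moreover $F(y^{(s_0+1)})\ge F(c)$ and $\|W^s-y^{(s_0+1)}\|\le4K\sigma$. Lemma 2 gives $F(W^s)\ge F(c)-4\sqrt\eta N\sigma^2$.
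- The average of $\frac12\|v^{(s)}\|^2$ is at most $N\sigma^2/(2K)\le\eta N\sigma^2$.
- Since $\beta^s\le r/K+\delta^s$, the average of $\langle\beta^s,W^s-c\rangle$ is at most $\langle p_-+(r+e)/K,\ K|p|+e\rangle\le6\eta N\sigma^2$.
- The average $\bar\beta$ of the $\beta^s$ satisfies $\bar\beta\le p_--\mu p_++(2r+3e)/K$.

To check the last statement, suppose first that $b_j>Z_j^{-K}$. Then $\bar\beta_j=r_j/K-\mu(p_j)_+$, which suffices. Otherwise we use $\bar\beta_j\le(p_j)_-+(r_j+e_j)/K$. This suffices if $p_j\le0$. If $p_j>0$, then
$$c_j+Kp_j-e_j-r_j\le b_j\le Z_j^{-K}\le c_j+e_j,$$
so $\mu p_j\le(r_j+2e_j)/K$ and the statement again follows.

We have $\|2r+3e\|/K\le7\eta\sigma$. Also $\langle p_--\mu p_+,c-x\rangle=\Phi(x-c)$ for $x\le c$. Therefore, for all $x\le c$,
$$F(x)\ge F(c)-\Phi(x-c)-7\eta\sigma\|x-c\|-11\sqrt\eta N\sigma^2. \tag{10}$$

*Step 3: all directions.* By reflection, (10) also holds for $x\ge c$. For arbitrary $x$, (6) gives $F(x)\ge F(x\wedge c)+F(x\vee c)-F(c)$. So (10) holds for all $x$ once its two error terms are doubled. Finally take $x=y^{(K)}+w$. Using $F(c)\ge F(y^{(K)})$, $\|y^{(K)}-c\|\le2\eta N\sigma$ and the Lipschitz bound on $\Phi$, we obtain (7). ∎

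At a suitable scale, almost all of the movement takes place in straight blocks.

**Lemma 6.** *Let $B=\eta^{-7}$, let $n\ge B^B$ be a power of two, and put $E=\sum_{k=n}^{2n-1}\|v^{(k)}\|^2$. There is a power of two $N\in[B,B^B]$ with the following property. When the time interval $[n,2n]$ is cut into blocks of length $N$, the sum of $N\sigma^2$ over the blocks that are not straight is at most $6\eta E$.*

*Proof.* See Appendix A. ∎

### 4.4 A Slow Instance

We now construct the functions for the lower bound. Apart from $\gamma,\mu,\alpha$ and $T$, the notation here is independent of that in Section 4.3.

The construction uses real parameters $1<g<\rho$, $0<\omega<1/\rho$, $0<\tau<\gamma$ and $0<\eta\le1/3$, and positive integers $m,n$. Put
$$a=g-\frac1\rho,\qquad b=\rho-g,\qquad \hat g=(1-2\eta)g,\qquad \mu_c=1-(\gamma-\tau)\frac{c-1}n\quad(1\le c\le n),$$
and let $\bar\mu$ be the average of the $\mu_c$.

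**Lemma 7.** *For every $\varepsilon>0$, the parameters can be chosen so that $\hat g>1$,*
$$b\Big(1-\frac\omega\rho\Big)\sum_{r=1}^m\rho^{-2r}\ \ge\ a\bar\mu+\frac{b\omega}\rho+\frac{a\bar\mu(1-\rho\omega)}{\rho^2-1}, \tag{11}$$
*and $\alpha':=\log(1/(\hat g\omega))/\log(\hat g/\omega)$ is at most $\alpha+\varepsilon$.*

*Proof.* See Appendix B. ∎

Fix such parameters and an integer $M\ge1$. The coordinates are the pairs $(j,c)$ with $-m\le j\le M$ and $1\le c\le n$, swept in lexicographic order. We call $j$ the *level* of $(j,c)$. Define profiles $P^i$ by
$$P^i_{j,c}=\rho^{-|j-i|}.$$
The iterates will stay above a wave that passes through growing multiples of $P^0,P^1,\dots,P^M$. Its velocity in stage $i$ is $V^i=\omega^i(gP^{i+1}-P^i)$, and it will be driven by a gradient $G^i$. For $0\le i\le M$, these are
$$V^i_{j,c}=\begin{cases}-b\,\omega^iP^{i+1}_{j,c}&j\le i,\\ \phantom{-}a\,\omega^iP^{i+1}_{j,c}&j>i,\end{cases}\qquad\qquad G^i_{j,c}=\begin{cases}-V^i_{j,c}&j\le i,\\-\mu_cV^i_{j,c}&j>i.\end{cases}$$
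For $i<M$, the difference $\Gamma^i=G^i-G^{i+1}$ equals
$$\Gamma^i_{j,c}=\omega^iP^{i+1}_{j,c}\cdot\begin{cases}b(1-\omega/\rho)&j\le i,\\-(a\mu_c+b\omega/\rho)&j=i+1,\\-a\mu_c(1-\rho\omega)&j>i+1.\end{cases} \tag{12}$$

We realize each $\Gamma^i$ by smoothed hinges that switch off after stage $i$. Put
$$A_0=\frac2{\eta\tau(1-\rho\omega)},\qquad A_i=\hat g^{\,i}A_0,\qquad\theta_i=\eta A_0\Big(\rho-\frac1\rho\Big)\rho^{-i}.$$
Define $\varphi_i$ by $\varphi_i(0)=0$ and $\varphi_i'(z)=\min\{1,z_+/\theta_i\}$.

For $i<M$, let $\mathcal L_i$ be the set of coordinates of level at most $i$. For each coordinate $p$ put $\pi^i_p=|\Gamma^i_p|P^{i+1}_p$, and let $\Pi_i=\sum_{p\in\mathcal L_i}\pi^i_p$. By (11) and (12),
$$\sum_{q\notin\mathcal L_i}\pi^i_q\le\Pi_i. \tag{13}$$
Define
$$H_i(x)=\sum_{p\in\mathcal L_i}\ \sum_{q\notin\mathcal L_i}\frac{\pi^i_p\pi^i_q}{\Pi_i}\ \varphi_i\Big(\frac{x_p}{P_p^{i+1}}-\frac{x_q}{P_q^{i+1}}\Big)\qquad(0\le i<M),$$
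$$H_M(x)=\frac{b\,\omega^M}\rho\sum_{c}\varphi_M(x_{M,c}),\qquad Q(x)=\frac{\gamma-\tau}{2n}\sum_j\sum_{c<c'}(x_{j,c}-x_{j,c'})_+^2.$$
Our instance is
$$f=Q+\sum_{i=0}^MH_i,\qquad\lambda=0,\qquad y^{(0)}=A_0P^0.$$
The term $Q$ creates the asymmetry. A coordinate that has just risen pulls up the later coordinates of its level, but one that has just fallen does not pull them down.

**Lemma 8.** *The function $f$ is convex, satisfies (5), and has a $\gamma$-Lipschitz gradient. It attains its minimum value $0$ at $x^\star=0$.*

*Proof.* Only the Lipschitz bound is not immediate from the form of the terms. We bound the second derivative, which exists almost everywhere, along any line with unit direction $\xi$.

For $Q$ it is at most $\gamma-\tau$, because $\sum_{c<c'}(\xi_{j,c}-\xi_{j,c'})^2\le n\sum_c\xi_{j,c}^2$. For $H_i$ with $i<M$, (13) and (12) bound it by
$$\frac2{\theta_i}\sum_{\text{all }p}\frac{\pi_p^i\,\xi_p^2}{(P_p^{i+1})^2}\le\frac{2(a+b)\omega^i}{\theta_i}=\tau(1-\rho\omega)(\rho\omega)^i.$$
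The last expression, with $i=M$, is also a bound for $H_M$. These bounds add up to at most $\gamma$. ∎

### 4.5 Comparison: CCD vs. the Wave

Let $N_i=\lfloor(1-\eta)A_i\omega^{-i}\rfloor$ and $k_i=N_0+\dots+N_{i-1}$.

**Lemma 9.** *On this instance, $y^{(k_i)}\ge A_iP^i$ for $0\le i\le M$.*

*Proof.* The case $i=0$ is trivial. Assume the claim for some $i<M$. For $0\le t\le N_i$, put
$$U(t)=A_iP^i+tV^i=A_i\big((1-\chi)P^i+\chi gP^{i+1}\big),\qquad\chi=t\omega^i/A_i\le1-\eta.$$
Since $A_i\ge1/\eta$, we have $\chi\ge1-2\eta$ at $t=N_i$. Thus $U(N_i)\ge A_{i+1}P^{i+1}$. It suffices to show that, for $t<N_i$, a sweep that starts above $U(t)$ ends above $U(t+1)$.

Fix a coordinate $(j,c)$. Let $x$ agree with $U(t+1)$ on the coordinates before $(j,c)$, and with $U(t)$ on the rest. By the isotonicity of $T$ and induction along the sweep, it is enough to prove
$$\nabla_{j,c}f(x)\le-V^i_{j,c}. \tag{14}$$

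Consider a term of $H_l$, $l<M$. Its argument is the linear form $z(x)=x_p/P_p^{l+1}-x_q/P_q^{l+1}$, with $p\in\mathcal L_l$ and $q\notin\mathcal L_l$. As a function of the level, the ratio $P^{i'}/P^{l+1}$ is nondecreasing if $i'\ge l+1$ and nonincreasing if $i'\le l+1$. If $i'\le l$, it drops by $(\rho-1/\rho)\rho^{i'-l}$ between levels $l$ and $l+1$. Hence, for all $0\le t'\le N_i$,
$$z(U(t'))\le0\quad\text{if }l<i,\qquad\qquad z(U(t'))\ge\eta A_i\Big(\rho-\frac1\rho\Big)\rho^{i-l}\ge\theta_l\quad\text{if }l\ge i.$$

The same bounds hold for $z(x)$. Since $p$ precedes $q$, the only case to check is that $p$ has been updated and $q$ has not. If $l<i$, then $V^i_p<0$, so $z(x)\le z(U(t))$. If $l\ge i$, then $V^i_q>0$, so $z(x)\ge z(U(t+1))$.

It follows that $\nabla H_l(x)=0$ for $l<i$. For $i\le l<M$, all hinges of $H_l$ have slope $1$ at $x$. Then $\nabla_qH_l(x)=\Gamma_q^l$ for $q\notin\mathcal L_l$, and $\nabla_pH_l(x)\le\Gamma^l_p$ for $p\in\mathcal L_l$ by (13). Also $\nabla H_M\le G^M$ everywhere. The sum telescopes to
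$$\sum_l\nabla H_l(x)\le G^i.$$

Finally, the first $c-1$ coordinates of level $j$ equal $x_{j,c}+V^i_{j,c}$, and the others equal $x_{j,c}$. So $\nabla_{j,c}Q(x)=-(1-\mu_c)(V^i_{j,c})_+$. Adding $G^i_{j,c}$ gives (14). ∎

## 5 Convergence Rates

We return to a general instance and to the notation of Section 4.3. Put
$$u^{(k)}=y^{(k)}-x^\star,\qquad h_k=F(y^{(k)})-F(x^\star),\qquad\Lambda_k=\|u^{(k)}\|^2+\kappa kh_k,$$
where $\kappa=(1+\mu)/\mu\in(2,3]$. This weight is chosen so that
$$(2-\kappa\alpha m)^2=4\kappa m(1-\alpha)\qquad\text{for both }m=\mu\text{ and }m=1. \tag{15}$$
Indeed, $\kappa\alpha=2/\sqrt\mu$ and $\kappa(1-\alpha)=(1-\sqrt\mu)^2/\mu$.

**Lemma 10.** *We have $\Lambda_1\le22\|u^{(0)}\|^2$, and $\Lambda_{2n}\le6\Lambda_n$ for all $n\ge1$. If $n\ge B^B/\eta$ is a power of two, with $B=\eta^{-7}$, then*
$$\Lambda_{2n}\le2^{1-\alpha}(1+C_0\sqrt\eta)\,\Lambda_n,$$
*where $C_0$ is an absolute constant.*

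*Proof.* Let $D(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle$. The function $F-D$ is convex, separable and minimized at $x^\star$. It is therefore nondecreasing on $\{x\ge x^\star\}$. With $b=y^{(0)}\vee x^\star$ and $X=b\vee y^{(1)}$, Lemma 3 and (4) give
$$\mu\|X-b\|^2\le F(b)-F(X)\le D(b)\le\tfrac\gamma2\|u_+^{(0)}\|^2.$$
Since $\gamma/2\le\mu$, we get $\|u_+^{(1)}\|\le2\|u_+^{(0)}\|$. By reflection the same holds for negative parts, so $\|u^{(1)}\|\le2\|u^{(0)}\|$. Lemma 2 gives $h_1\le\|v^{(0)}\|\|u^{(1)}\|\le6\|u^{(0)}\|^2$, and the first claim follows.

With $E$ as in Lemma 6, Lemma 2 also gives, for $n\le t\le2n$,
$$E\le\frac{h_n}\mu\le\frac{\Lambda_n}n,\qquad\|u^{(t)}\|\le\|u^{(n)}\|+\sqrt{nE}\le2\sqrt{\Lambda_n}. \tag{16}$$
Together with $h_{2n}\le h_n$, this proves the second claim.

For the third claim, cut $[n,2n]$ into the blocks of Lemma 6. Consider the block starting at time $t$, and write $u=u^{(t)}$ and $\theta=\alpha N/t\le1$. By convexity, $F(y^{(t)}-\theta u)-F(x^\star)\le(1-\theta)h_t$. Apply Lemma 5 with $w=-Np-\theta u$. For suitable $m_j\in\{\mu,1\}$ we obtain
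$$h_{t+N}-h_t\le-\theta h_t-\sum_jm_j(Np_j^2+\theta p_ju_j)+\mathcal E,\qquad \mathcal E=2\zeta N\sigma\Big(\sigma+\frac{\sqrt{\Lambda_n}}n\Big),$$
where (16) was used to bound $\|w\|$. Since $u^{(t+N)}=u+Np$ and $h_{t+N}\le h_t$,
$$\Lambda_{t+N}-\Lambda_t\le N\sum_j\Big[(2-\kappa\alpha m_j)u_jp_j-\kappa tm_jp_j^2\Big]+\kappa N(1-\alpha)h_t+N^2\sigma^2+6n\mathcal E.$$
By (15), the maximum of the bracket over $p_j$ is $(1-\alpha)u_j^2/t$ for either value of $m_j$. Hence
$$\Lambda_{t+N}\le\Big(1+(1-\alpha)\frac Nt\Big)\Lambda_t+N^2\sigma^2+6n\mathcal E. \tag{17}$$

It remains to sum the errors over the blocks. Since $N\le\eta n$, we have $\sum N^2\sigma^2=NE\le\eta\Lambda_n$. Lemma 6 gives $\sum\zeta^2N\sigma^2\le(52^2+24)\eta E$. By Cauchy–Schwarz and (16),
$$\sum\mathcal E\le2\Big(\sum\zeta^2N\sigma^2\Big)^{1/2}\Big(\sqrt E+\sqrt{\Lambda_n/n}\Big)\le212\sqrt\eta\,\frac{\Lambda_n}n.$$
Finally $\sum N/t\le\ln2+\eta$, so the factors in (17) have product at most $2^{1-\alpha}e^\eta$. Iterating (17) completes the proof. ∎

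We can now state the main result, in the original scaling of problem (1).

**Theorem 11.** *Let $\gamma\in(0,1]$ and $\varepsilon>0$, and let $\alpha$ be given by (2), so that $\alpha=2\sqrt2/3$ when $\gamma=1$. There are constants $C_1,c_1>0$, depending only on $\gamma$ and $\varepsilon$, such that CCD with step size $\gamma/L$ has the following properties for every $k\ge1$.*

1. *For every instance satisfying Assumption 1, in any dimension, and for every starting point and every minimizer,*
$$F(y^{(k)})-F(x^\star)\le C_1\,L\|y^{(0)}-x^\star\|^2\;k^{-\alpha+\varepsilon}.$$
2. *There is an instance satisfying Assumption 1, with $\lambda=0$, $d\le C_1\ln(2k)$ and $y^{(0)}\ge x^\star$, for which*
$$F(y^{(k)})-F(x^\star)\ge c_1\,L\|y^{(0)}-x^\star\|^2\;k^{-\alpha-\varepsilon}>0.$$

*Proof.* Undoing the normalization multiplies $F$ by $L/\gamma$, so we may keep it.

For the first part, choose $\eta$ with $1+C_0\sqrt\eta\le2^\varepsilon$. Lemma 10 gives $\Lambda_n\le C(\varepsilon)\|u^{(0)}\|^2n^{1-\alpha+\varepsilon}$ for every power of two $n$. Take $n\le k<2n$ and use $h_k\le h_n\le\Lambda_n/(2n)$.

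For the second part, use the instance of Section 4.4, with the least $M\ge1$ such that $(\hat g/\omega)^{M-1}\ge k$. Its dimension is $n(m+M+1)=O(\ln(2k))$. We have
$$k_M\ge N_{M-1}\ge(1-2\eta)A_0(\hat g/\omega)^{M-1}\ge k.$$
By Lemma 2, Lemma 9 and the inequality $\theta_M\le A_M$,
$$f(y^{(k)})\ge f(y^{(k_M)})\ge H_M(A_MP^M)\ge\frac{nbA_0}{2\rho}(\hat g\omega)^M.$$
Here $(\hat g\omega)^M=(\hat g/\omega)^{-\alpha'M}$ with $0<\alpha'\le\alpha+\varepsilon$, and $(\hat g/\omega)^M\le(\hat g/\omega)^2k$. Finally, $\|y^{(0)}\|^2\le nA_0^2(\rho^2+1)/(\rho^2-1)$, which does not depend on $k$. ∎

The proof of the first part only uses that each coordinate is updated once per sweep. The order may therefore change from sweep to sweep.

The second part does not rely on the minimizer being non-unique. Replace $f$ by $(1-\delta)f+\delta L\|x\|^2/2$, with $\delta>0$ small depending on $k$. By continuity, the bound still holds with $c_1/2$, and Assumption 2 now holds as well.

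**Corollary 12.** *Fix $\gamma$. Suppose that $F(y^{(k)})-F(x^\star)\le C(d)\,L\|y^{(0)}-x^\star\|^2/k$ for all $k$, all starting points, and all $d$-dimensional instances satisfying Assumption 1. Then $C(d)\ge e^{\Omega(d)}$.*

*Proof.* For large $d$, apply the second part of Theorem 11 with $\varepsilon=(1-\alpha)/2$ and $k=\lfloor e^{d/C_1}/2\rfloor$, adding unused coordinates if necessary. This gives $C(d)\ge c_1k^{(1-\alpha)/2}$. ∎

In Theorem 1, CCM is at least as good as CCD. From an arbitrary start it can be far worse. The example is a rescaled smoothing of the familiar stalling of coordinate minimization on nonsmooth functions (see Tseng, 2001).

**Theorem 13.** *For every $k\ge1$ there is an instance satisfying Assumptions 1 and 2, with $d=3$, $\lambda=0$ and $z^{(0)}\ge x^\star$, on which CCM has*
$$F(z^{(k)})-F(x^\star)\ge\frac{L\|z^{(0)}-x^\star\|^2}{100}>0.$$

*Proof.* For $0<\delta\le1/2$, define $\phi_\delta$ by $\phi_\delta(0)=0$ and $\phi_\delta'(s)=\max\{-\delta,\min\{s,\delta\}\}$. Let
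$$f(x)=\tfrac12(x_3-\delta x_1)^2+\tfrac12(x_3-\delta x_2)^2+\tfrac12x_3^2+\phi_\delta(x_1-x_2),\qquad z^{(0)}=(0,0,2).$$
This function is strictly convex, satisfies (5), admits $L=6$, and has minimum $0$ at $x^\star=0$.

CCM commutes with rescaling the coordinates. In the variables $(a,b,c)=(\delta x_1,\delta x_2,x_3)$, the function $f$ is uniformly within $\delta^2/2$ of
$$f_0(a,b,c)=\tfrac12(c-a)^2+\tfrac12(c-b)^2+\tfrac12c^2+|a-b|.$$
On $f_0$, the first sweep takes $(0,0,2)$ to $(1,1,\frac23)$. No later update moves this point, and its value is $\frac13$.

In these variables every one-dimensional subproblem is $1$-strongly convex. Its solution therefore depends continuously on the other coordinates and on $\delta$, including at $\delta=0$. For fixed $k$ it follows that $f(z^{(k)})\to\frac13$ as $\delta\to0$. This limit exceeds $L\|z^{(0)}\|^2/100=0.24$. ∎

## 6 Conclusion

The starting condition in the theorem of Saha and Tewari cannot be removed. Isotonicity alone still gives CCD a dimension-free rate, but its exponent is $2\sqrt2/3$, and no fixed smaller step size restores the exponent $1$. For CCM, isotonicity alone gives no rate in terms of $L$ and the initial distance.

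Some questions remain. Our two bounds differ by a factor $k^{o(1)}$, and we do not know whether the worst case is exactly of order $k^{-\alpha}$. The slow instances depend on $k$ and are only piecewise quadratic, so they give no lower bound for the Lasso. They also use the fixed order of the sweep. For randomly permuted sweeps our upper bound still applies, but we do not know the exact exponent.

## Appendix

### A Proof of Lemma 6

Regard $v=(v^{(k)})_{n\le k<2n}$ as one vector, of squared norm $E$. Let $\mathcal A_J$ replace it by its averages over consecutive time intervals of length $J$. The maps $\mathcal A_{B^i}$, $0\le i\le B$, are orthogonal projections onto nested subspaces. Hence
$$\sum_{i=0}^{B-1}\|\mathcal A_{B^i}v-\mathcal A_{B^{i+1}}v\|^2\le E.$$
Choose $i$ whose term is at most $E/B$, and put $J=B^i$ and $N=BJ$.

On each block of length $N$ we have $v-p=\xi+\xi'$, where $\xi=\mathcal A_Jv-\mathcal A_Nv$ and $\xi'=v-\mathcal A_Jv$. The number $e_j$ is the largest absolute value of a sum of $v_j^{(k)}-p_j$ over an interval inside the block. The sequence $\xi'$ sums to zero over each averaging interval of length $J$, so at most $2J$ of its terms contribute to such a sum. By Cauchy–Schwarz,
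$$e_j^2\le2N\sum_k(\xi_j^{(k)})^2+4J\sum_k(\xi_j'^{(k)})^2,$$
where $k$ runs over the block.

Summing over $j$ and over the blocks gives $\sum\|e\|^2/N\le2E/B+4E/B=6\eta^7E$. A block that is not straight has $N\sigma^2<\eta^{-6}\|e\|^2/N$, and the lemma follows. ∎

### B Proof of Lemma 7

Choose $q\in(\sqrt\mu,1)$ so close to $\sqrt\mu$ that $2q/(1+q^2)<\alpha+\varepsilon$. Put $\nu=(1+q)/(1-q)>1$. Since $\bar\mu=1-(\gamma-\tau)(n-1)/(2n)$, we can fix a small $\tau$ and a large $n$ with $\bar\mu<q^2$. For $s>0$, set
$$\rho=e^s,\qquad g=e^{s/\nu},\qquad\omega=e^{-\nu s}.$$

Take $m=\infty$ in (11) and divide both sides by $s$. As $s\to0$, the left side tends to $(1-1/\nu)(\nu+1)/2$. The right side tends to
$$\bar\mu\Big(1+\frac1\nu\Big)+\Big(1-\frac1\nu\Big)+\bar\mu\Big(1+\frac1\nu\Big)\frac{\nu-1}2.$$
The difference of the two limits is
$$\frac{(\nu-1)^2-\bar\mu(\nu+1)^2}{2\nu}=\frac{(\nu+1)^2(q^2-\bar\mu)}{2\nu}>0.$$
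So (11) holds for some small $s$ and some finite $m$, which we now fix.

As $\eta\to0$, we have $\hat g\to g>1$ and
$$\alpha'\to\frac{\nu-1/\nu}{\nu+1/\nu}=\frac{2q}{1+q^2}<\alpha+\varepsilon.$$
Any sufficiently small $\eta$ completes the choice. ∎
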